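\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\theoremstyle{definition}
\newtheorem{pro}[teo]{Problem}
\newtheorem{defi}[teo]{Definition}
\newtheorem{algo}[teo]{Algorithm}
\newtheorem{rem}[teo]{Remark}
\newtheorem{exam}[teo]{Example}
\newtheorem{ls}{Line Search}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\H}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\ball}{\mathcal B}
\newcommand{\bA}{\bm A}
\newcommand{\bD}{\bm D}
\newcommand{\bM}{\bm M}
\newcommand{\bG}{\bm G}
\newcommand{\oM}{\overline{\bm M}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\zer}{zer}
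\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[Line search for singular forward operators]{Anchored Line Search for
Splitting Algorithms with Singular Forward Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve composite monotone inclusions in Hilbert spaces by explicit evaluations
of an operator $D$ which may blow up inside the domain of the maximally monotone
operator $A$, and which may be discontinuous at every point. We assume that $A+D$
is maximally monotone and that $D$ is continuous on each sublevel set of the
residual of $A+D$. The domain of $D$ is accessed only through a membership test.
If a solution exists and a starting point in both domains is given, an anchored
primal-dual splitting algorithm with a new line search converges strongly to the
nearest solution. No inclusion between the domains, local boundedness, or uniform
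continuity is needed. If $D$ is Lipschitzian on those sublevel sets near the
limit, the residual after $N$ evaluations is asymptotically $O(1/N)$. If the
maximality or the continuity assumption is deleted, no deterministic method
converges in every Hilbert space. The analysis also yields a criterion for maximal
monotonicity. We apply the results to convex problems with nonlinear compositions
of barrier functions, and to semilinear elliptic equations in dimension at most
three with a continuous nondecreasing reaction term of arbitrary growth.
\end{abstract}
\maketitle

\section{Introduction}

The subject of this article is the following inclusion.

\begin{pro}\label{pro:main}
Consider real Hilbert spaces $\H$ and $\G$, maximally monotone operators
$A\colon\H\to2^\H$ and $B\colon\G\to2^\G$, a bounded linear operator
$L\colon\H\to\G$, a $\beta$-cocoercive operator $C\colon\H\to\H$ with $\beta>0$,
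and an operator $D\colon\dom D\subset\H\to\H$. Assume the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The operator $A+D$, whose domain is $\dom A\cap\dom D$, is
maximally monotone.
\item\label{H2} For every $K\ge0$, the restriction of $D$ to the set
\begin{equation}\label{e:SK}
S_K=\{x\in\dom A\cap\dom D\mid(\exists\,w\in Ax+Dx)\ \|w\|\le K\}
\end{equation}
is continuous.
\end{enumerate}
The task is to
\begin{equation}\label{e:main}
\text{find}\quad(x,u)\in\H\times\G\quad\text{such that}\quad
\begin{cases}0\in Ax+Cx+Dx+L^*u\\ 0\in B^{-1}u-Lx.\end{cases}
\end{equation}
The set $\bm Z$ of solutions is assumed to be nonempty.
\end{pro}

We access $A$ and $B$ through their resolvents. We access $D$ through a procedure
which returns $Dx$ or reports that $x\notin\dom D$. One pair $(x_0,a)\in\gra A$
with $x_0\in\dom D$ is given, and nothing else is known about $\dom D$.

Two kinds of operators motivate this setting. The first kind is continuous on an
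open set and blows up at its boundary, which may cut through $\dom A$. Examples
are the gradient of the Kullback--Leibler divergence in emission tomography and
queueing delays in congestion models. The second kind is unbounded on every
neighborhood of every point. Examples in $L^2$ are $x\mapsto\sinh(x)$ and first
order differential operators. These satisfy \ref{H2} when $A$ is the Dirichlet
Laplacian, under the conditions of Section~\ref{sec:pde}.

When $L=0$, $B=0$, and $C=0$, the basic method for a continuous $D$ is Tseng's
splitting with line search \cite{Tseng}. It requires $\dom A\cup X\subset\dom D$,
where $X$ is a closed convex set which contains a solution and onto which one can
project. Its weak convergence is proved when $D$ has a uniform continuity property
or the step-sizes stay away from zero. The extensions in \cite{BD,BR} add
cocoercive and Lipschitzian terms under hypotheses of the same type. Line searches
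for the forward-reflected-backward method are studied in \cite{MT,MR}. Projective
splitting handles continuous operators which are defined on the whole of a
finite-dimensional space \cite{JE}.

When $D$ is Lipschitzian, anchoring \cite{Halpern} gives a residual of order $1/N$
after $N$ evaluations, and this order is optimal in the worst case \cite{YR,LK}.
In finite dimensions, locally Lipschitzian operators are treated in \cite{LM} at
the cost of a logarithmic factor. Sun, Zhang, and Zhao \cite{SZZ} combine
anchoring with restarts to obtain convergence for continuous operators, also in
finite dimensions. Both works assume $\overline{\dom}A\subset\dom D$.

Operators which blow up have been treated in two special situations. In
minimization, the objective keeps the iterates in one of its sublevel sets
\cite{Salzo}. In the Bregman methods of \cite{BBT,ABM}, the user supplies a
geometry adapted to the singularity. Neither device is available in
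Problem~\ref{pro:main}.

Our starting point is the work of Atenas, Brice\~no-Arias, Guerrero, and Rold\'an
\cite{ABGR}, who solve \eqref{e:main} with a line search based on the joint
primal-dual displacement. They require only the sum $A+D$ to be maximally
monotone, and we follow them in this. Their weak convergence theorem
\cite[Theorem~3.7]{ABGR} needs three further hypotheses: $D$ is defined and
continuous on $\dom A\cup X$; it is locally bounded near certain points of
$\overline{\dom}A$; and either it has a uniform continuity property or the
step-sizes stay away from zero. They also show that the second hypothesis is
necessary for their line search, which fails to terminate on a planar problem with
logarithmic barriers \cite[Example~3.5]{ABGR}.

In this article we show that a different algorithm needs none of these three
hypotheses. Under the assumptions of Problem~\ref{pro:main} alone, every line
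search of Algorithm~\ref{algo} terminates, the iterates converge strongly to the
point of $\bm Z$ nearest to the starting point, and a computable residual tends to
zero (Theorem~\ref{teo:main}). If $D$ is Lipschitzian on the sets $S_K$ near the
limit, then the residual after $N$ evaluations is asymptotically $O(1/N)$
(Theorem~\ref{teo:rate}). The constant involves the Lipschitz constant near the
limit only. The algorithm does not use this constant, $\beta$, or $\|L\|$. We are
not aware of an earlier explicit splitting method for general monotone inclusions
which allows either of the two kinds of operators above without an adapted
geometry. Example~\ref{ex:sharp} shows that, for deterministic methods in general
Hilbert spaces, neither \ref{H2} nor the maximality in \ref{H1} can be deleted.

The idea is to let the sets $S_K$ play the role of the sublevel sets of an
objective. We first show that maximality already restricts the domain of $D$: near
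a point of $\dom(A+D)$, the operator $D$ is defined and continuous along all
sequences on which $A$ has bounded values (Proposition~\ref{prop:regular}). We
then design a line search which evaluates $D$ only at such points. Anchoring keeps
the residual bounded, so the iterates cannot stall at a singularity. The same
argument proves a criterion for \ref{H1} which is easy to check
(Corollary~\ref{cor:max}).

The result has limits. We give no bound on the number of evaluations spent before
the rate $1/N$ sets in. We do not treat the side constraint $x\in X$ of
\cite{ABGR} when it is used to select among several solutions. Finally, each trial
step activates $C$, $L$, and $L^*$, so an iteration of \cite{ABGR} is cheaper on
the problems to which it applies.

Section~\ref{sec:notation} collects notation and the structural results.
Section~\ref{sec:main} contains the algorithm and its analysis.
Sections~\ref{sec:opt} and~\ref{sec:pde} treat convex optimization and elliptic
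equations, and Section~\ref{sec:conclu} concludes.

\section{Notation and Preliminaries}\label{sec:notation}

Our notation follows \cite{BC}. We write $\ball(x,r)$ for the closed ball,
$J_A=(\id+A)^{-1}$ for the resolvent, and $\Gamma_0(\H)$ for the proper lower
semicontinuous convex functions on $\H$. The symbol $\to$ denotes strong
convergence. We use the following facts from \cite[Chapters~20, 21, and~23]{BC}.
Every monotone operator has a maximally monotone extension. A monotone operator
$A$ is maximal if and only if $\id+A$ is surjective (Minty's theorem). In that
case, $J_{tA}$ and $\id-J_{tA}$ are nonexpansive for $t>0$, and $\zer A$ is closed
and convex. Moreover, $\gra A$ is sequentially closed when one component converges
strongly and the other weakly. In particular, if $(z_k,a_k)\in\gra A$, $z_k\to z$,
and $\|a_k\|\le K$, then $Az$ contains an element of norm at most $K$. A maximally
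monotone operator which is strongly monotone has exactly one zero.

The first lemma is well known.

\begin{lem}\label{lem:res}
Let $A$ be maximally monotone and let $z\in\H$. On $]0,+\infty[$, the function
$\phi\colon t\mapsto\|z-J_{tA}z\|$ is nondecreasing and $t\mapsto\phi(t)/t$ is
nonincreasing. In particular, both are continuous.
\end{lem}
\begin{proof}
Let $0<s<t$. Monotonicity at $J_{sA}z$ and $J_{tA}z$ and the Cauchy--Schwarz
inequality give $\phi(s)^2/s+\phi(t)^2/t\le(1/s+1/t)\phi(s)\phi(t)$. This reads
$(\phi(s)-\phi(t))(\phi(s)/s-\phi(t)/t)\le0$. If $\phi(s)>\phi(t)$, both factors
are positive. If $\phi(s)/s<\phi(t)/t$, both are negative. Hence neither case
occurs.
\end{proof}

Our analysis uses \ref{H1} and \ref{H2} only through the following two properties.

\begin{defi}\label{def:regular}
Let $A\colon\H\to2^\H$ be maximally monotone, let $D\colon\dom D\subset\H\to\H$,
and set $M=A+D$. The pair $(A,D)$ is \emph{regular} if $M$ is monotone,
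$\dom M\ne\varnothing$, and the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} If $(z_k,w_k)\in\gra M$, $z_k\to z$, and $(w_k)_{k\in\N}$ is
bounded, then $z\in\dom M$ and $Dz_k\to Dz$.
\item\label{R2} For every $\bar z\in\dom M$, $K\ge0$, and $\varepsilon>0$, there
exists $r>0$ such that every $(z,a)\in\gra A$ with $\|z-\bar z\|\le r$ and
$\|a\|\le K$ satisfies $z\in\dom D$ and $\|Dz-D\bar z\|\le\varepsilon$.
\end{enumerate}
\end{defi}

Property \ref{R2} asserts that $D$ is defined at certain points, although
Problem~\ref{pro:main} makes no explicit assumption on $\dom D$. For $A=0$, the
next result is a variant of the theorem that a maximally monotone operator cannot
be locally bounded at a boundary point of its domain \cite{Roc}.

\begin{prop}\label{prop:regular}
If $A$ is maximally monotone and \ref{H1} and \ref{H2} hold, then $(A,D)$ is
regular.
\end{prop}
\begin{proof}
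Since $M$ is maximally monotone, every set $S_K$ is closed. Hence \ref{H2} gives
\ref{R1}. To prove \ref{R2}, fix $\bar w\in M\bar z$ and set
$K'=1+2\|\bar w\|+K+\|D\bar z\|+\varepsilon$. By \ref{H2}, there exists $r_0>0$
such that
\begin{equation}\label{e:r0}
(\forall z'\in S_{K'}\cap\ball(\bar z,r_0))\quad\|Dz'-D\bar z\|\le\varepsilon.
\end{equation}
Set $r=r_0/(1+\|\bar w\|)$ and let $(z,a)\in\gra A$ satisfy $\|z-\bar z\|\le r$
and $\|a\|\le K$. For $t\in\,]0,r]$, set $z_t=J_{tM}z$ and
$w_t=(z-z_t)/t\in Mz_t$. Since $\bar z=J_{tM}(\bar z+t\bar w)$, the
nonexpansiveness of $J_{tM}$ and of $\id-J_{tM}$ yields
\[
\|z_t-\bar z\|\le r+t\|\bar w\|\le r_0\quad\text{and}\quad
\|w_r\|\le1+2\|\bar w\|\le K'.
\]
Suppose that $\|w_t\|\le K'$. Then \eqref{e:r0} applies to $z_t$. The monotonicity
of $A$ gives $\scal{w_t-Dz_t-a}{-tw_t}\ge0$, and therefore
\[
\|w_t\|\le\|a\|+\|Dz_t\|\le K+\|D\bar z\|+\varepsilon\le K'-1.
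\]
Thus the function $t\mapsto\|w_t\|$ takes no value in $]K'-1,K']$. It is
continuous by Lemma~\ref{lem:res}, and it is at most $K'$ at $t=r$. Hence
$\|w_t\|\le K'-1$ on $]0,r]$, and $z_t\to z$ as $t\downarrow0$. Since $S_{K'}$ is
closed, $z\in S_{K'}\subset\dom D$. Now \eqref{e:r0} applies to $z$.
\end{proof}

\begin{lem}\label{lem:ext}
Let $(A,D)$ be regular and let $\overline M$ be a monotone extension of $M=A+D$.
Then $\overline Mz=Mz$ for every $z\in\dom M$.
\end{lem}
\begin{proof}
Let $v\in\overline Mz$ and $a\in Az$. Set $z_t=J_{tA}(z+t(v-Dz))$ and
$a_t=v-Dz+(z-z_t)/t\in Az_t$. Since $z=J_{tA}(z+ta)$, we have
$\|z_t-z\|\le t\|v-Dz-a\|$. Thus $z_t\to z$ as $t\downarrow0$ and $a_t$ is
bounded. By \ref{R2}, $z_t\in\dom D$ for small $t$ and $Dz_t\to Dz$. The
inequality $\scal{a_t+Dz_t-v}{z_t-z}\ge0$ gives
$\|z_t-z\|/t\le\|Dz_t-Dz\|\to0$. Hence $a_t\to v-Dz$, and so $v-Dz\in Az$.
\end{proof}

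We handle the dual variable by the usual product space formulation.

\begin{lem}\label{lem:prod}
In the context of Problem~\ref{pro:main}, define on $\H\times\G$
\begin{equation}\label{e:prod}
\bA\colon(x,u)\mapsto Ax\times B^{-1}u\quad\text{and}\quad
\bD\colon(x,u)\mapsto(Cx+Dx+L^*u,-Lx),
\end{equation}
with $\dom\bD=\dom D\times\G$. Then $(\bA,\bD)$ is regular and
$\zer(\bA+\bD)=\bm Z$.
\end{lem}
\begin{proof}
The operator $\bA$ is maximally monotone. The operator $\bA+\bD$ is the sum of
$(A+D)\times B^{-1}$ and of the monotone Lipschitzian operator
$(x,u)\mapsto(Cx+L^*u,-Lx)$, which is bounded on bounded sets. Hence bounded
values of $\bA+\bD$ along a convergent sequence give bounded values of $A+D$ and
of $B^{-1}$. Property \ref{R1} follows from \ref{R1} for $(A,D)$ and the
maximality of $B^{-1}$. Property \ref{R2} follows from \ref{R2} for $(A,D)$ and
the continuity of $C$, $L$, and $L^*$.
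\end{proof}

\section{Main Results}\label{sec:main}

Throughout this section, $(\bA,\bD)$ is a regular pair on a real Hilbert space,
$\bM=\bA+\bD$, and $\oM$ is a maximally monotone extension of $\bM$. For
Problem~\ref{pro:main} we take the pair \eqref{e:prod}, for which
$J_{t\bA}(x,u)=(J_{tA}x,J_{tB^{-1}}u)$. We work with $\oM$ in order to obtain
Corollary~\ref{cor:max} from the same proof.

\begin{algo}\label{algo}
Let $(z_0,a_0)\in\gra\bA$ with $z_0\in\dom\bD$, and set $w_0=a_0+\bD z_0$. Let
$T_0>0$, let $\kappa>0$ satisfy $\kappa\ge\|w_0\|$, and set $\tau_{-1}=T_0$. For
every $n\in\N$, let $(\tau,y,q,c)$ be the output of Line Search~\ref{ls} and set
\begin{equation}\label{e:algo}
\tau_n=\tau,\qquad T_{n+1}=T_n+\tau,\qquad z_{n+1}=c,\qquad
w_{n+1}=\frac{y-c}{\tau}+\bD c-\bD q.
\end{equation}
\end{algo}

\begin{ls}\label{ls}
Set $\nu_n=\|w_n\|+(\|z_n-z_0\|+T_0\kappa)/T_n$. Try the values
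$\tau=2\tau_{n-1},\ \tau_{n-1},\ \tau_{n-1}/2,\dots$ until one is accepted. The
\emph{trial} of $\tau$ is the following procedure. Set
\begin{gather*}
T=T_n+\tau,\qquad y=z_n+\frac{\tau}{T}(z_0-z_n),\qquad
s=y-\frac{\tau T_n}{T}w_n,\\
\sigma=\frac{\tau\nu_n}{\kappa},\qquad
\bG=\bA+\bD z_n+\frac{\id-y}{\tau},\qquad p_0=s.
\end{gather*}
For $k=0,1,\dots$, perform the following steps.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Let $t_k$ be the first of the numbers $2^j\sigma/(k+1)$,
$j=0,1,\dots$, for which $q_k=J_{t_k\bG}p_k$ satisfies
$\|p_k-q_k\|\le2\kappa t_k$.
\item\label{S2} If $q_k\notin\dom\bD$ or $\|\bD q_k-\bD z_n\|>\kappa$, reject
$\tau$.
\item\label{S3} Set $c_k=J_{\tau\bA}(y-\tau\bD q_k)$. If $c_k\in\dom\bD$ and
\begin{equation}\label{e:test}
\|\bD c_k-\bD q_k\|^2\le\frac{\|c_k-s\|^2}{4\tau^2}
+\frac{\kappa^2T_0^{5/2}\,\tau}{T^{7/2}},
\end{equation}
accept $\tau$ and return $(\tau,y,q_k,c_k)$.
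\item\label{S4} If $\tau>T_0/(n+1)$, reject $\tau$. Otherwise, set
$p_{k+1}=q_k-t_k(\bD q_k-\bD z_n)$.
\end{enumerate}
\end{ls}

The method is fully split, because
\[
J_{t\bG}p=J_{\frac{t\tau}{t+\tau}\bA}
\Big(\frac{\tau p+t(y-\tau\bD z_n)}{t+\tau}\Big).
\]
By \ref{S3} and \eqref{e:algo}, $w_n\in\bM z_n$ for every $n$. Thus $\|w_n\|$ is a
computable residual.

The pass $k=0$ is an anchored extragradient step as in \cite{LK,SZZ}. Those
methods evaluate $\bD$ at the predicted point $s$, or at its projection onto a
set. Here $\bD$ is evaluated at a substitute $q_0$ at which $\bA$ has a controlled
value. The later passes are used only for small step-sizes. They approximate
$J_{\tau\bM}y$ by steps of diminishing length, in the spirit of \cite{Passty}, and
\ref{S1} lengthens a step whenever this is needed to control the values of $\bA$.
For the pair \eqref{e:prod}, the first term on the right of \eqref{e:test} is a
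joint primal-dual displacement, as in \cite{ABGR}.

\begin{lem}\label{lem:trial}
In a trial at iteration $n$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{tr1} If $g\in\bG p$, then $\|p-z_n\|\le\tau(\|g\|+\nu_n)$, and there
exists $a\in\bA p$ such that $\|a+\bD z_n\|\le2\|g\|+2\nu_n$.
\item\label{tr2} We have $(p_k-q_k)/t_k\in\bG q_k$ and
$\bD z_n-\bD q_k\in\bG c_k$. Both vectors have norm at most $2\kappa$.
\item\label{tr3} Step \ref{S1} is finite, $t_0=\sigma$, and
$\|q_0-z_n\|\le3\tau\nu_n$.
\end{enumerate}
\end{lem}
\begin{proof}
The definitions give $\|y-z_n\|\le\tau\nu_n$ and $\|s-z_n\|\le\tau\nu_n$.
Moreover, $w_n+(z_n-y)/\tau$ belongs to $\bG z_n$ and has norm at most $\nu_n$.
Since $\bG$ is $\tau^{-1}$-strongly monotone, the first bound in \ref{tr1}
follows. For the second, take $a=g-\bD z_n-(p-y)/\tau$. Assertion \ref{tr2}
follows from \ref{S1}--\ref{S3}.

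Let $z^\circ$ be the zero of $\bG$. For every $p$ and every $t>0$, both
$\|p-J_{t\bG}p\|$ and $\|J_{t\bG}p-z^\circ\|$ are at most $\|p-z^\circ\|$. Hence
\ref{S1} is finite. By \ref{tr1}, $\|z^\circ-z_n\|\le\tau\nu_n$, and so
$\|s-z^\circ\|\le2\tau\nu_n=2\kappa\sigma$. This gives $t_0=\sigma$ and
$\|q_0-z_n\|\le\|s-z^\circ\|+\|z^\circ-z_n\|\le3\tau\nu_n$.
\end{proof}

The next proposition shows that Algorithm~\ref{algo} is well defined.

\begin{prop}\label{prop:LS}
The following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item\label{LS1} Every trial ends after finitely many passes.
\item\label{LS2} Let $\bar z\in\dom\bM$ and $K\ge0$. There exists $r>0$,
independent of $n$, such that $\tau$ is accepted whenever
\[
\|z_n-\bar z\|\le r,\qquad\nu_n+\|\bD z_n\|\le K,\qquad\text{and}\qquad
\tau\le\min\{r,T_0/(n+1)\}.
\]
\item\label{LS3} Line Search~\ref{ls} terminates at every iteration.
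\end{enumerate}
\end{prop}
\begin{proof}
\ref{LS1}: Suppose that a trial does not end. Set $\hat z=J_{\tau\oM}y$ and
\[
v_k=\frac{p_k-p_{k+1}}{t_k}=\frac{p_k-q_k}{t_k}+\bD q_k-\bD z_n
\in\bM q_k+\frac{q_k-y}{\tau}.
\]
Then $\|v_k\|\le3\kappa$. The operator $\oM+(\id-y)/\tau$ is
$\tau^{-1}$-strongly monotone and has the zero $\hat z$, so
$\scal{v_k}{q_k-\hat z}\ge\|q_k-\hat z\|^2/\tau$. As in \cite{SS}, we use the
identity
\[
\|p_{k+1}-\hat z\|^2=\|p_k-\hat z\|^2+\|p_{k+1}-q_k\|^2-\|p_k-q_k\|^2
-2t_k\scal{v_k}{q_k-\hat z}.
\]
By \ref{S2}, $\|p_{k+1}-q_k\|\le\kappa t_k$. If $t_k>\sigma/(k+1)$, then $t_k/2$
failed in \ref{S1}, and Lemma~\ref{lem:res} gives
$\|p_k-q_k\|\ge\|p_k-J_{(t_k/2)\bG}p_k\|>\kappa t_k$. Hence, whatever the value of
$t_k$,
\[
\|p_{k+1}-\hat z\|^2\le\|p_k-\hat z\|^2-\frac{2t_k}{\tau}\|q_k-\hat z\|^2
+\frac{\kappa^2\sigma^2}{(k+1)^2}.
\]
Therefore $\sum_kt_k\|q_k-\hat z\|^2<+\infty$. Since $t_k\ge\sigma/(k+1)$, we have
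$q_k\to\hat z$ along a subsequence, to which we now restrict.

The vectors $v_k-(q_k-y)/\tau\in\bM q_k$ are bounded. By \ref{R1},
$\hat z\in\dom\bM$ and $\bD q_k\to\bD\hat z$. By Lemma~\ref{lem:ext},
$(y-\hat z)/\tau\in\bM\hat z$, that is, $\hat z=J_{\tau\bA}(y-\tau\bD\hat z)$.
Hence $c_k\to\hat z$, and the vectors $(y-c_k)/\tau-\bD q_k\in\bA c_k$ are
bounded. By \ref{R2}, $c_k\in\dom\bD$ eventually and $\bD c_k\to\bD\hat z$. The
left side of \eqref{e:test} thus tends to zero, while its last term is a positive
constant. So $\tau$ is accepted, which is a contradiction.

\ref{LS2}: Let $r_0$ be the radius given by \ref{R2} at $\bar z$ for the bound
$4\kappa+2K$ and $\varepsilon=\kappa/2$. Set $r=r_0/(1+2\kappa+K)$. By
Lemma~\ref{lem:trial}, every $q_k$ lies in $\ball(\bar z,r_0)$, and $\bA q_k$
contains an element of norm at most $4\kappa+2\nu_n+\|\bD z_n\|\le4\kappa+2K$. The
same holds for $z_n$, since $w_n-\bD z_n\in\bA z_n$. Hence $q_k\in\dom\bD$ and
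$\|\bD q_k-\bD z_n\|\le\kappa$. Neither \ref{S2} nor \ref{S4} rejects $\tau$, so
$\tau$ is accepted by \ref{LS1}.

\ref{LS3}: Apply \ref{LS1}, and \ref{LS2} with $\bar z=z_n$ and
$K=\nu_n+\|\bD z_n\|$.
\end{proof}

We now bound the residual. The Lyapunov function below is the standard one for
anchored methods; see \cite{YR,LK} and, for variable step-sizes, \cite{SZ Z}.
With $(q,c)$ the points returned at iteration $n$, set
\[
\rho_n=\frac{\tau_n}{T_{n+1}},\qquad W_n=T_nw_n,\qquad
E_n=T_{n+1}(\bD c-\bD q).
\]
Then \eqref{e:algo} becomes
\begin{equation}\label{e:rec}
z_{n+1}=(1-\rho_n)z_n+\rho_n(z_0+E_n-W_{n+1}).
\end{equation}

\begin{prop}\label{prop:des}
Let $z^*\in\zer\oM$ and set $R=\|z_0-z^*\|$. Then
\begin{equation}\label{e:resid}
(\forall n\in\N)\quad\|w_n\|\le\frac{2R+3T_0\kappa}{T_n}.
\end{equation}
Moreover, $\sum_n\|E_n\|^2<+\infty$, and the sequences $(z_n)_{n\in\N}$ and
$(T_n\nu_n)_{n\in\N}$ are bounded.
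\end{prop}
\begin{proof}
Set $\zeta_n=z_n-z_0$ and $\Gamma_n=\|W_n\|^2+2\scal{W_n}{\zeta_n}$. From
\eqref{e:rec},
\begin{align*}
z_{n+1}-z_n&=-\rho_n(\zeta_n+W_{n+1}-E_n),\\
(1-\rho_n)(z_{n+1}-z_n)&=-\rho_n(\zeta_{n+1}+W_{n+1}-E_n).
\end{align*}
Since $T_nw_{n+1}=(1-\rho_n)W_{n+1}$, the monotonicity of $\bM$ yields
\begin{align*}
0&\le\frac{T_n}{\rho_n}\scal{w_{n+1}-w_n}{z_{n+1}-z_n}\\
&=\scal{W_n}{\zeta_n}-\scal{W_{n+1}}{\zeta_{n+1}}
-\scal{W_{n+1}-W_n}{W_{n+1}-E_n}.
\end{align*}
Consequently,
\[
\Gamma_{n+1}-\Gamma_n\le-\|W_{n+1}-W_n\|^2+2\scal{W_{n+1}-W_n}{E_n}
=\|E_n\|^2-\|W_{n+1}-W_n-E_n\|^2.
\]
In the accepted trial, $s-z_{n+1}=\rho_n(W_{n+1}-W_n-E_n)$. Hence \eqref{e:test},
multiplied by $T_{n+1}^2$, reads
\[
\|E_n\|^2\le\tfrac14\|W_{n+1}-W_n-E_n\|^2+\eta_n,\qquad\text{where}\quad
\eta_n=\kappa^2T_0^{5/2}\tau_nT_{n+1}^{-3/2}.
\]
Thus $\Gamma_{n+1}+3\|E_n\|^2\le\Gamma_n+4\eta_n$. We have
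$\Gamma_0\le T_0^2\kappa^2$ and
$\sum_n\eta_n\le\kappa^2T_0^{5/2}\int_{T_0}^\infty t^{-3/2}\,dt=2T_0^2\kappa^2$.
Therefore
\[
\Gamma_n+3\sum_{j<n}\|E_j\|^2\le9T_0^2\kappa^2.
\]
On the other hand, $\scal{W_n}{z_n-z^*}\ge0$ gives
$\Gamma_n\ge\|W_n\|^2-2R\|W_n\|\ge-R^2$. These two estimates imply \eqref{e:resid}
and the summability of $\|E_n\|^2$.

Finally, $\rho_nW_{n+1}=\tau_nw_{n+1}$, so \eqref{e:rec} means that
\begin{equation}\label{e:prox}
z_{n+1}=J_{\tau_n\oM}\big((1-\rho_n)z_n+\rho_n(z_0+E_n)\big).
\end{equation}
Hence $\|z_{n+1}-z^*\|\le(1-\rho_n)\|z_n-z^*\|+\rho_n(R+\|E_n\|)$. By induction,
$\|z_n-z^*\|\le R+\sup_j\|E_j\|$. The boundedness of $(T_n\nu_n)_{n\in\N}$
follows.
\end{proof}

Our main result is the following.

\begin{teo}\label{teo:main}
Let $(\bA,\bD)$ be regular and suppose that $\zer\oM\ne\varnothing$, which holds
if $\zer\bM\neq\varnothing$. Then Algorithm~\ref{algo} is well defined,
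$T_n\to+\infty$, and
\[
z_n\to z^*,\qquad\bD z_n\to\bD z^*,\qquad w_n\to0,
\]
where $z^*$ belongs to $\zer\bM$ and is the point of this set nearest to $z_0$. In
particular, in the context of Problem~\ref{pro:main}, the iterates converge
strongly to the point of $\bm Z$ nearest to $z_0$.
\end{teo}
\begin{proof}
The algorithm is well defined by Proposition~\ref{prop:LS}. Let $z^*$ be the
projection of $z_0$ onto $\zer\oM$.

Suppose that $(T_n)_{n\in\N}$ is bounded, that is, $\sum_n\tau_n<+\infty$. Since
$\rho_n\le\tau_n/T_0$, it follows from \eqref{e:rec} and
Proposition~\ref{prop:des} that $\sum_n\|z_{n+1}-z_n\|<+\infty$. Hence
$z_n\to\bar z$ for some $\bar z$. The sequence $(w_n)_{n\in\N}$ is bounded by
\eqref{e:resid}. By \ref{R1}, $\bar z\in\dom\bM$ and $(\bD z_n)_{n\in\N}$ is
bounded. The sequence $(\nu_n)_{n\in\N}$ is also bounded. By
Proposition~\ref{prop:LS}\ref{LS2}, there exists $n_0$ such that, for $n\ge n_0$,
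every trial with $\tau\le T_0/(n+1)$ is accepted. Either $\tau_n=2\tau_{n-1}$ or
$2\tau_n$ was rejected. Therefore
\[
(\forall n\ge n_0)\quad\tau_n\ge\min\Big\{2\tau_{n-1},\frac{T_0}{2(n+1)}\Big\}.
\]
Since $\tau_n\to0$, some $m\ge n_0$ satisfies $\tau_m<2\tau_{m-1}$. Then
$\tau_n\ge T_0/(2n+2)$ for $n=m$ and, by induction, for all $n\ge m$. This
contradicts summability. Hence $T_n\to+\infty$, and $w_n\to0$ by \eqref{e:resid}.

The rest is the usual argument for Halpern-type iterations \cite{Xu}. Every weak
cluster point of the bounded sequence $(z_n)_{n\in\N}$ lies in $\zer\oM$, and
$E_n\to0$. By the characterization of the projection, the numbers
$\xi_n=\scal{z_0-z^*+E_n}{z_{n+1}-z^*}$ satisfy $\limsup_n\xi_n\le0$. From
\eqref{e:rec} and $\scal{W_{n+1}}{z_{n+1}-z^*}\ge0$ we obtain
\begin{align*}
\|z_{n+1}-z^*\|^2&\le(1-\rho_n)\scal{z_n-z^*}{z_{n+1}-z^*}+\rho_n\xi_n\\
&\le\frac{1-\rho_n}{2}\|z_n-z^*\|^2+\frac12\|z_{n+1}-z^*\|^2+\rho_n\xi_n.
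\end{align*}
Hence $T_{n+1}\|z_{n+1}-z^*\|^2\le T_n\|z_n-z^*\|^2+2\tau_n\xi_n$, and summing
gives
\[
\|z_n-z^*\|^2\le\frac1{T_n}\Big(T_0\|z_0-z^*\|^2+2\sum_{j<n}\tau_j\xi_j\Big).
\]
Since $T_n=T_0+\sum_{j<n}\tau_j\to+\infty$, we conclude that $z_n\to z^*$. By
\ref{R1}, $z^*\in\dom\bM$ and $\bD z_n\to\bD z^*$. By Lemma~\ref{lem:ext},
$z^*\in\zer\bM$. As $\zer\bM\subset\zer\oM$, it is the nearest point of $\zer\bM$.
The last assertion follows from Lemma~\ref{lem:prod}.
\end{proof}

For the rate, define $\bm S_K$ as in \eqref{e:SK} for the pair $(\bA,\bD)$. Let
$N_n$ be the larger of two counts: the number of calls to $\bD$ and the number of
resolvents of $\bA$ used to compute $(z_n,w_n)$. Rejected trials and calls outside
$\dom\bD$ are included.

\begin{teo}\label{teo:rate}
In the setting of Theorem~\ref{teo:main}, let $\ell>0$. Suppose that, for every
$K\ge0$, there exists $r>0$ such that $\bD$ is $\ell$-Lipschitzian on
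$\bm S_K\cap\ball(z^*,r)$. Then $N_n\le4n+O(1)$, $\tau_n\ge1/(6\ell)$ for all
large $n$, and
\[
\limsup_{n\to\infty}N_n\|w_n\|\le24\,\ell\,\big(2\|z_0-z^*\|+3T_0\kappa\big).
\]
\end{teo}
\begin{proof}
We first show that, for large $n$, every trial with $\tau\le1/(3\ell)$ is accepted
at the pass $k=0$. All limits below are taken as $n\to\infty$ and are uniform over
such $\tau$. We know that $z_n\to z^*$, $\bD z_n\to\bD z^*$, and
$\nu_n=O(1/T_n)\to0$.

By Lemma~\ref{lem:trial}, $q_0\to z^*$ and $\bA$ has bounded values at the points
$q_0$. By \ref{R2}, $q_0\in\dom\bD$ eventually and $g:=\bD z_n-\bD q_0\to0$. Thus
\ref{S2} does not reject. Since $g\in\bG c_0$, Lemma~\ref{lem:trial}\ref{tr1} and
\ref{R2} show in the same way that $c_0\to z^*$, that $c_0\in\dom\bD$ eventually,
and that $\bD c_0\to\bD z^*$. Hence, for some fixed $K$ and all large $n$, the
points $z_n$, $q_0$, and $c_0$ lie in the corresponding set
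$\bm S_K\cap\ball(z^*,r)$.

Lemma~\ref{lem:trial}\ref{tr3} now gives $\|g\|\le3\ell\tau\nu_n$. Since
$q_0=J_{\sigma\bG}s$ and $c_0=J_{\sigma\bG}(c_0+\sigma g)$,
\[
\|c_0-q_0\|\le\|c_0-s\|+\sigma\|g\|\le\|c_0-s\|+\frac{3\ell\tau^2\nu_n^2}{\kappa}.
\]
Using $\ell\tau\le1/3$, we deduce that
\[
\|\bD c_0-\bD q_0\|^2\le2\ell^2\|c_0-s\|^2+\frac{18\ell^4\tau^4\nu_n^4}{\kappa^2}
\le\frac{\|c_0-s\|^2}{4\tau^2}+\frac{\ell\nu_n^4}{\kappa^2}\,\tau.
\]
We have $\nu_n^4=O(T_n^{-4})$, $T\le T_n+1/(3\ell)$, and $T_n\to+\infty$. Hence
\eqref{e:test} holds for large $n$, as claimed.

For large $n$ we also have $T_0/(n+1)\le1/(3\ell)$. By \ref{S4}, every trial then
ends at $k=0$, so it uses at most two resolvents and two calls to $\bD$. Moreover,
$\tau_n\ge\min\{2\tau_{n-1},1/(6\ell)\}$. Thus $\tau_n\ge1/(6\ell)$ eventually, and
$T_n\ge n/(6\ell)-O(1)$. Iteration $n$ consists of $2+\log_2(\tau_{n-1}/\tau_n)$
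trials. The logarithms telescope and $(\tau_n)_{n\in\N}$ is bounded away from
zero, so $N_n\le4n+O(1)$. The conclusion follows from \eqref{e:resid}.
\end{proof}

Theorem~\ref{teo:main} also yields the converse of
Proposition~\ref{prop:regular}. This criterion belongs to the family of
perturbation theorems for accretive operators in \cite{CP,Webb,Kob}.

\begin{cor}\label{cor:max}
Let $A$ be maximally monotone. Then \ref{H1} and \ref{H2} hold if and only if
$(A,D)$ is regular.
\end{cor}
\begin{proof}
One implication is Proposition~\ref{prop:regular}. Let $(A,D)$ be regular, let
$\overline M$ be a maximally monotone extension of $M=A+D$, and let $y\in\H$. The
pair $(A,D+\id-y)$ is regular. The operator $\overline M+\id-y$ is a maximally
monotone extension of its sum, and it has a zero. By Theorem~\ref{teo:main},
$M+\id-y$ has a zero. Minty's theorem gives \ref{H1}, and \ref{R1} gives \ref{H2}.
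\end{proof}

\begin{rem}\label{rem:main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item\label{rem:lip} In Problem~\ref{pro:main}, write $z^*=(x^*,u^*)$. Suppose
that, for every $K$, the operator $D$ is $\ell_0$-Lipschitzian on the intersection
of $S_K$ with some neighborhood of $x^*$. Then Theorem~\ref{teo:rate} applies with
$\ell=\ell_0+1/\beta+\|L\|$. Indeed, the first components of a bounded subset of
$\bm S_K$ lie in some $S_{K'}$.
\item The standing assumptions of \cite{Tseng,BD,ABGR} imply \ref{H1} and
\ref{H2}. In particular, Theorem~\ref{teo:main} applies to the inclusion in
\cite[Example~3.5]{ABGR}. When $\dom A\subset\dom D$, any evaluation of $J_{\bA}$
provides a starting pair.
\item Suppose that $D$ is itself maximally monotone and continuous on its domain.
Then one can start from any point of $\dom D$, after replacing $(A,B,L)$ by
$(0,A\times B,x\mapsto(x,Lx))$.
\item Let $A$ and $D$ be linear and single-valued, with $\dom A\subset\dom D$ and
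$A+D$ monotone. Suppose that $D$ has $A$-bound zero \cite{Kato}: for every
$\varepsilon>0$ there exists $c_\varepsilon$ such that
$\|Dx\|\le\varepsilon\|Ax\|+c_\varepsilon\|x\|$ on $\dom A$. This gives \ref{R2}.
It also gives $\|Ax\|\le2\|(A+D)x\|+2c_{1/2}\|x\|$, and hence \ref{R1}. Thus
\ref{H2} is a nonlinear form of this classical condition.
\end{enumerate}
\end{rem}

We end the section by showing that the two assumptions are needed for any
deterministic method, and not only for ours.

\begin{exam}\label{ex:sharp}
Let $A=0$, $C=0$, $\G=\{0\}$, and $z_0=0$. Consider a method whose queries and
iterates are determined by the answers to its previous queries.
\begin{enumerate}[label=(\roman*)]
\item \emph{Assumption \ref{H2} cannot be deleted.} Let $\H=L^2(0,1)$. Run the
method with the answer $1$ (the constant function) at $0$ and ``undefined''
elsewhere. Let $\{f_j\}_j$ be the countable set formed by the nonzero queries and
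by the weak limit of the iterates, if it exists and is nonzero. For $i\in\N$,
choose a set $F_{ij}\subset\{f_j\ne0\}$ of measure in $]0,2^{-i-j}]$, and choose
$\alpha_{ij}>0$ with $\alpha_{ij}^2\int_{F_{ij}}f_j^2\ge i$. The function
$m=1+\sum_{i,j}\alpha_{ij}1_{F_{ij}}$ is finite almost everywhere by the
Borel--Cantelli lemma. The operator $D\colon x\mapsto mx+1$, defined when
$mx\in L^2$, is maximally monotone, and its domain contains no $f_j$. Hence it
produces the same answers. Its only zero $-1/m$ differs from $0$ and from every
$f_j$, so the iterates do not converge weakly to it.
\item \emph{Maximality cannot be deleted from \ref{H1}.} Let $\H$ be nonseparable
and let $e$ be a unit vector. For $h\perp e$, let $D_h$ be the restriction of
$x\mapsto(\scal{e}{x}-2)e$ to the open half-space $\{x\mid\scal{e-h}{x}<1\}$. This
operator is monotone and Lipschitzian. Run the method on $D_0$, and choose a unit
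vector $h$ orthogonal to $e$ and to all queries and iterates. The run on $D_h$ is
the same. We have $2e+2h\in\zer D_h$, but every zero $x$ satisfies
$\scal{h}{x}>1$. Hence the iterates do not converge weakly to a zero.
\end{enumerate}
The operator in (ii) stays bounded near the boundary of its domain, and so its
values reveal nothing about that boundary. In this sense the blow-up of $D$ helps
the algorithm.
\end{exam}

\section{Application to convex optimization problems}\label{sec:opt}

We consider the nonlinear composite problem of \cite[Section~4]{ABGR} with
finitely many components, which are now allowed to be barrier functions.

\begin{pro}\label{pro:opt}
Let $f\in\Gamma_0(\H)$ and $g\in\Gamma_0(\G)$, let $L\colon\H\to\G$ be bounded and
linear, and let $h\colon\H\to\R$ be convex with a Lipschitzian gradient. Let
$d_1,\dots,d_m\in\Gamma_0(\H)$ have open domains on which they are continuously
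differentiable. Set $d=(d_1,\dots,d_m)$ and $U=\bigcap_i\dom d_i$. Let
$\psi\in\Gamma_0(\R^m)$ be such that $\dom\psi^*$ is contained in
$[0,+\infty[^m$ and meets $]0,+\infty[^m$. The problem is
\begin{equation}\label{e:opt}
\min_{x\in U}\ f(x)+g(Lx)+h(x)+\psi(d(x)).
\end{equation}
We assume that there exists a Kuhn--Tucker point, that is,
$(x,\mu,u)\in U\times\R^m\times\G$ such that
\begin{equation}\label{e:KT}
0\in\partial f(x)+\nabla h(x)+\sum_i\mu_i\nabla d_i(x)+L^*u,\qquad
\mu\in\partial\psi(d(x)),\qquad u\in\partial g(Lx).
\end{equation}
\end{pro}

The conditions on $\psi$ hold for the sum, for the maximum, and for the indicator
function of $]-\infty,0]^m$. As in \cite{ABGR}, system \eqref{e:KT} is
\eqref{e:main} on $\H\times\R^m$, with $B=\partial g$, the cocoercive operator
$(x,\mu)\mapsto(\nabla h(x),0)$, the linear operator $(x,\mu)\mapsto Lx$, and
\[
A=\partial f\times\partial\psi^*,\qquad
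D\colon U\times\R^m\to\H\times\R^m\colon
(x,\mu)\mapsto\Big(\sum_i\mu_i\nabla d_i(x),\,-d(x)\Big).
\]

\begin{teo}\label{teo:opt}
In the context of Problem~\ref{pro:opt}, these operators satisfy \ref{H1} and
\ref{H2}. From every starting pair allowed in Algorithm~\ref{algo}, the iterates
converge strongly to a Kuhn--Tucker point $(x^*,\mu^*,u^*)$, and $x^*$ solves
\eqref{e:opt}. If every $\nabla d_i$ is Lipschitzian near $x^*$, then
$\|w_n\|=O(1/N_n)$.
\end{teo}
\begin{proof}
We check that $(A,D)$ is regular. Let
$\Delta_i(x',x)=d_i(x')-d_i(x)-\scal{\nabla d_i(x)}{x'-x}\ge0$. Then
\[
\scal{D(x,\mu)-D(x',\mu')}{(x-x',\mu-\mu')}
=\sum_i\big(\mu_i\Delta_i(x',x)+\mu_i'\Delta_i(x,x')\big).
\]
This is nonnegative for $\mu,\mu'\in\dom\psi^*$, so $A+D$ is monotone. Its domain
is nonempty by \eqref{e:KT}. Property \ref{R2} holds because $D$ is continuous on
an open set.

For \ref{R1}, let $(x_k,\mu_k)\to(x,\mu)$ with $x_k\in U$, let
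$a_k\in\partial f(x_k)$, and let $y_k\in\partial\psi^*(\mu_k)$. Suppose that
$v_k=a_k+\sum_i\mu_{k,i}\nabla d_i(x_k)$ and $y_k-d(x_k)$ are bounded. The
sequences $f(x_k)$, $d_i(x_k)$, and $\psi^*(\mu_k)$ are bounded below, since these
functions have continuous affine minorants. Fix $x'\in U\cap\dom f$ and
$\mu'\in\dom\psi^*$ with positive entries. By convexity,
\begin{align*}
f(x_k)+\scal{\mu_k}{d(x_k)}&\le f(x')+\scal{\mu_k}{d(x')}+\scal{v_k}{x_k-x'},\\
\scal{\mu'}{y_k}&\le\psi^*(\mu')-\psi^*(\mu_k)+\scal{\mu_k}{y_k}.
\end{align*}
By the first inequality, $\scal{\mu_k}{d(x_k)}$ is bounded above, and hence so is
$\scal{\mu_k}{y_k}$. By the second, $\scal{\mu'}{y_k}$ is bounded above, and hence
so is $\scal{\mu'}{d(x_k)}$. Thus every $d_i(x_k)$ is bounded above, and $x\in U$
by lower semicontinuity. It follows that $D(x_k,\mu_k)\to D(x,\mu)$. Therefore
$(a_k,y_k)$ is bounded, and so $(x,\mu)\in\dom A$. This proves \ref{R1}.

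The assertions on the algorithm now follow from Corollary~\ref{cor:max},
Theorems~\ref{teo:main} and~\ref{teo:rate}, and
Remark~\ref{rem:main}\ref{rem:lip}. Finally, $\mu^*\ge0$ gives
$\psi(d(x))\ge\psi(d(x^*))+\scal{\sum_i\mu_i^*\nabla d_i(x^*)}{x-x^*}$ for
$x\in U$. Adding the subgradient inequalities for $f$, $g$, and $h$ shows that
$x^*$ solves \eqref{e:opt}.
\end{proof}

\begin{exam}
The experiments in \cite{ABGR} minimize the total variation over the nonnegative
orthant under a Kullback--Leibler constraint $d(x)\le0$. They concern transmission
tomography, where $d$ is finite everywhere. In emission tomography, with a
nonnegative matrix $P$ without zero rows and a nonzero vector of counts $b$, the
constraint function is
\[
d(x)=\sum_i(Px)_i-\sum_{i\colon b_i>0}b_i\ln(Px)_i-\eta,\qquad\eta\in\R.
\]
Its domain is open and does not contain the orthant. Thus
$\dom A\not\subset\dom D$, and the theorems of \cite{Tseng,BD,BR,SZZ,ABGR} do not
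apply to this formulation. Theorem~\ref{teo:opt} applies, together with its rate,
whenever a Kuhn--Tucker point exists. One may start from $x=(1,\dots,1)$, $\mu=1$,
and $u=0$, with $a_0=0$.
\end{exam}

\section{Application to semilinear elliptic equations}\label{sec:pde}

In this section the forward operator need not be continuous anywhere.

\begin{pro}\label{pro:pde}
Let $\Omega\subset\R^m$, $m\le3$, be a bounded open set with $C^2$ boundary. Let
$b\in C^1(\overline\Omega;\R^m)$ be divergence free, let $\varphi\colon\R\to\R$ be
continuous and nondecreasing with $\varphi(0)=0$, and let $f\in L^2(\Omega)$. The
problem is to find $x\in V=H^2(\Omega)\cap H^1_0(\Omega)$ such that
\[
-\Delta x+b\cdot\nabla x+\varphi(x)=f.
\]
\end{pro}

Take $\H=L^2(\Omega)$, $\G=\{0\}$, and $C=0$. Define $A=-\Delta$ and
$D\colon x\mapsto b\cdot\nabla x+\varphi(x)-f$, both with domain $V$. Each
resolvent is then a linear problem with constant coefficients. For $b=0$ and
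$\varphi=\sinh$, the operator $D$ is unbounded on every $L^2$-neighborhood of
every point of $V$. To see this, add a smooth bump of height $j$ on a set of
measure of order $j^{-3}$ and let $j\to\infty$.

\begin{teo}\label{teo:pde}
Problem~\ref{pro:pde} has a unique solution $x^*$. For every $z_0\in V$,
Algorithm~\ref{algo} applied to $(A,D)$ converges to $x^*$ in $H^2(\Omega)$. If
$b=0$ and $\varphi$ is locally Lipschitzian, then $\|w_n\|_{L^2}=O(1/N_n)$.
\end{teo}
\begin{proof}
We use the following classical facts \cite[Chapters~7--9]{GT}. The operator $A$ is
maximally monotone and strongly monotone. On $V$, the norm $\|\Delta x\|$ is
equivalent to the $H^2$ norm. For $m\le3$, $H^2(\Omega)$ embeds compactly in
$H^1(\Omega)$ and in $C(\overline\Omega)$.

The operator $D$ is monotone, because $\int_\Omega(b\cdot\nabla x)x=0$ on $V$.
Suppose that $x_k\in V$, $x_k\to x$ in $L^2$, and $\|\Delta x_k\|$ is bounded.
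Then $x\in V$, and $x_k\to x$ in $H^1$ and uniformly. Hence $Dx_k\to Dx$, which
proves \ref{R2}.

Next, $\scal{-\Delta x}{\varphi(x)}\ge0$ for $x\in V$. For smooth $\varphi$ this
follows by integration by parts, and the general case follows by locally uniform
approximation. Taking the inner product of $w=Ax+Dx$ with $-\Delta x$, and using
$\|\nabla x\|^2\le\|\Delta x\|\|x\|$, we obtain
\[
\|\Delta x\|\le\|w+f\|+\|b\|_\infty\|\Delta x\|^{1/2}\|x\|^{1/2}.
\]
Hence $\|\Delta x\|\le2\|w+f\|+\|b\|_\infty^2\|x\|$. Together with the previous
paragraph, this proves \ref{R1}.

By Corollary~\ref{cor:max}, $A+D$ is maximally monotone. It is also strongly
monotone, so it has a unique zero $x^*$. Theorem~\ref{teo:main} gives
$-\Delta(z_n-x^*)=w_n-(Dz_n-Dx^*)\to0$, which is convergence in $H^2$.

Finally, let $b=0$ and let $\varphi$ be locally Lipschitzian. Fix $K\ge0$. The set
$S_K\cap\ball(x^*,1)$ is bounded in $H^2$. By compactness, for small $r$, every
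$x\in S_K\cap\ball(x^*,r)$ satisfies $\|x-x^*\|_\infty\le1$. Hence
Theorem~\ref{teo:rate} applies, with $\ell$ any positive Lipschitz constant of
$\varphi$ on $[-\|x^*\|_\infty-1,\|x^*\|_\infty+1]$.
\end{proof}

Existence and uniqueness in Theorem~\ref{teo:pde} are classical. The point is that
one algorithm, with explicit evaluations of $D$, covers both this equation and the
problems of Section~\ref{sec:opt}.

\section{Conclusion}\label{sec:conclu}

Explicit splitting does not require the forward operator to be defined on the
domain of the backward operator, to be locally bounded, or to be continuous. For a
solvable inclusion with a starting point in both domains, it is enough that the
sum be maximally monotone and that the forward operator be continuous on the
sublevel sets of the residual. Under these assumptions, Algorithm~\ref{algo}
converges strongly in every Hilbert space. It reaches the rate $1/N$
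asymptotically when the forward operator is Lipschitzian on those sets near the
limit. We have not tested the method numerically, and bounds on its initial phase
for specific classes of singularities remain to be found.

\begin{thebibliography}{99}
\bibitem{ABM} K. Antonakopoulos, E.V. Belmega, P. Mertikopoulos, An adaptive
mirror-prox method for variational inequalities with singular operators, Adv.
Neural Inf. Process. Syst. 32 (2019).
\bibitem{ABGR} F. Atenas, L. Brice\~no-Arias, P. Guerrero, F. Rold\'an,
Primal-dual line search for splitting algorithms beyond Lipschitz continuity,
arXiv:2611.37894 (2026).
\bibitem{BBT} H.H. Bauschke, J. Bolte, M. Teboulle, A descent lemma beyond
Lipschitz gradient continuity: first-order methods revisited and applications,
Math. Oper. Res. 42 (2017), 330--348.
\bibitem{BC} H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator
Theory in Hilbert Spaces, 2nd ed., Springer, 2017.
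\bibitem{BD} L.M. Brice\~no-Arias, D. Davis, Forward-backward-half forward
algorithm for solving monotone inclusions, SIAM J. Optim. 28 (2018), 2839--2871.
\bibitem{BR} L.M. Brice\~no-Arias, F. Rold\'an, Four operator splitting via a
forward-backward-half-forward algorithm with line search, arXiv:2205.06860 (2022).
\bibitem{CP} M.G. Crandall, A. Pazy, Semi-groups of nonlinear contractions and
dissipative sets, J. Funct. Anal. 3 (1969), 376--418.
\bibitem{GT} D. Gilbarg, N.S. Trudinger, Elliptic Partial Differential Equations
of Second Order, 2nd ed., Springer, 1983.
\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math.
Soc. 73 (1967), 957--961.
\bibitem{JE} P.R. Johnstone, J. Eckstein, Projective splitting with forward steps
only requires continuity, arXiv:1809.07180 (2018).
\bibitem{Kato} T. Kato, Perturbation Theory for Linear Operators, 2nd ed.,
Springer, 1976.
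\bibitem{Kob} Y. Kobayashi, Difference approximation of Cauchy problems for
quasi-dissipative operators and generation of nonlinear semigroups, J. Math. Soc.
Japan 27 (1975), 640--665.
\bibitem{LK} S. Lee, D. Kim, Fast extra gradient methods for smooth structured
nonconvex-nonconcave minimax problems, Adv. Neural Inf. Process. Syst. 34 (2021).
\bibitem{LM} Z. Lu, S. Mei, Primal-dual extrapolation methods for monotone
inclusions under local Lipschitz continuity, arXiv:2206.00973 (2022).
\bibitem{MT} Y. Malitsky, M.K. Tam, A forward-backward splitting method for
monotone inclusions without cocoercivity, SIAM J. Optim. 30 (2020), 1451--1472.
\bibitem{MR} F. Mu\~noz Garc\'ia, F. Rold\'an, Forward-reflected-backward
algorithm with linesearch, arXiv:2607.20113 (2026).
\bibitem{Passty} G.B. Passty, Ergodic convergence to a zero of the sum of monotone
operators in Hilbert space, J. Math. Anal. Appl. 72 (1979), 383--390.
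\bibitem{Roc} R.T. Rockafellar, Local boundedness of nonlinear, monotone
operators, Michigan Math. J. 16 (1969), 397--407.
\bibitem{Salzo} S. Salzo, The variable metric forward-backward splitting algorithm
under mild differentiability assumptions, SIAM J. Optim. 27 (2017), 2153--2181.
\bibitem{SS} M.V. Solodov, B.F. Svaiter, A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal monotone
operator, Set-Valued Anal. 7 (1999), 323--345.
\bibitem{SZZ} D. Sun, L. Zhang, W. Zhao, Convergence analysis of the restarted
moving-anchored extra-gradient method in the absence of local Lipschitz
continuity, arXiv:2607.07585 (2026). The variable step-size Lyapunov estimate
adapted in our Proposition~\ref{prop:des} is Proposition~2 there.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal
monotone mappings, SIAM J. Control Optim. 38 (2000), 431--446.
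\bibitem{Webb} G.F. Webb, Continuous nonlinear perturbations of linear accretive
operators in Banach spaces, J. Funct. Anal. 10 (1972), 191--203.
\bibitem{Xu} H.-K. Xu, Iterative algorithms for nonlinear operators, J. London
Math. Soc. 66 (2002), 240--256.
\bibitem{YR} T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave
minimax problems with $O(1/k^2)$ rate on squared gradient norm, Proc. 38th Int.
Conf. Machine Learning (2021).
\end{thebibliography}

\end{document}
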